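# The Optimal Rate of Totally Asynchronous Optimization and a Newton Method That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a network minimize a penalized sum of strongly convex costs, each updating at its own pace from outdated messages. We determine how fast a fixed-point iteration can do this. For every network, choice of costs, dimension and profile of delays, the best exponential rate is given by an explicit sum over non-backtracking walks. A Newton variant of Gaussian belief propagation attains this rate, converges globally, and needs no knowledge of the topology or the delays. The matching impossibility result covers all differentiable iterations that remain correct on lifts of the network, with any finite memory and message size. This class includes momentum methods, network Newton methods of every order, and residual corrections with arbitrary preconditioners. Within it, superlinear convergence is possible exactly on trees, and square-root acceleration exactly on networks with at most one cycle.

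**Index Terms:** Asynchronous algorithms, distributed optimization, Newton's method, belief propagation, lower bounds.

## I. Introduction

When the data of an optimization problem are spread over a network, the agents holding them must rely on local computation and messages. A standard formulation gives each agent a copy of the decision variable and a private convex cost, and penalizes disagreement between neighbors. Let $\alpha$ be the weight of the costs relative to the penalty. If the agents move in lockstep, gradient descent needs on the order of $1/\alpha$ rounds per digit of accuracy. Momentum reduces this to $1/\sqrt\alpha$.

Totally asynchronous iterations [3], [4] dispense with lockstep. An agent applies a fixed rule to whatever its buffer contains, and neither waits nor counts rounds. Mansoori and Wei [1] sought to make such an iteration superlinear by using second-order information. Their method, an asynchronous version of network Newton [2], converges linearly, and their quadratic estimate concerns only a transient range of iterations.

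This paper answers the question behind their work: which totally asynchronous iteration is the fastest, and how fast is it?

### A. Related Work

Chazan and Miranker [3] proved that a given scalar iteration $x\leftarrow Ax+b$ converges under all delays exactly when $|A|$ has spectral radius below one. Their theorem does not compare different algorithms for the same problem. For asynchronous second-order Richardson iteration, the parameter range with a convergence guarantee misses the optimal synchronous parameters [5]. A momentum method that tolerates unbounded delays appears in [6].

Other results concern different models. Acceleration is possible with synchronous rounds [7], and with Poisson activations and a shared clock [8]. First-order methods with bounded delays are studied in [9], [10]. Superlinear convergence is possible if Hessian information is distributed to all agents [11]. Olshevsky and Tsitsiklis [12] proved a diffusive lower bound for smooth averaging on a line with one number of state per agent.

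Our algorithm builds on Gaussian belief propagation [13], [14]. Moallemi and Van Roy applied it to quadratic penalized consensus [15]. They also analyzed min-sum for diagonally dominant convex problems and suggested combining it with Newton's method [16]. Its rate for averaging on regular graphs is computed in [17]. Graph covers were introduced to distributed computing by Angluin [18], and Ruozzi and Tatikonda [19] used them to explain failures of message passing on quadratic problems. The works [3], [15] and [19] are the closest to ours. To our knowledge, no earlier result identifies an optimal totally asynchronous method for each instance.

### B. Our Contribution

We define a number $\lambda^*$ from the network, the Hessians at the solution and the delays. We then prove two matching results.

1. A Newton-based algorithm converges globally, with error $O(e^{-\lambda t})$ at time $t$ for every $\lambda<\lambda^*$ (Theorems 4.4 and 4.5).
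2. No method in the class of Definition 2 achieves any $\lambda>\lambda^*$, even if it is tuned to the instance and uses all-to-all communication (Theorem 4.9).

The idea behind the second result is that delays can force a finite network to behave like its universal covering tree. On that tree, belief propagation is exact elimination.

As one consequence, on a $\Delta$-regular network with $\Delta\ge3$ and uniform weights and curvatures, no such method is more than $\Delta/(\Delta-2)$ times as fast as the Jacobi iteration. The proof also shows that, for positive definite systems, the Chazan–Miranker condition is necessary for the whole class.

Section II states the model, Section III the algorithm, and Section IV the analysis. Section V evaluates the optimal rate, and Section VI concludes.

**Basic Notation and Notions:** A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm. For a block vector, $\|\cdot\|_\infty$ is the largest norm of a block. The smallest eigenvalue of a symmetric matrix is $\mu_{\min}$. The letter $c$ denotes constants that may depend on the instance and the method, but never on time, the schedule or the lift.

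## II. Problem Formulation

Let $\mathcal G$ be a connected graph on $n\ge2$ agents, with neighbor sets $\mathcal N_i$. Edges have symmetric weights $w_{ij}>0$ with $\sum_{j\in\mathcal N_i}w_{ij}\le1$, and other pairs have weight zero. The agents minimize

$$F(x)=\frac12\sum_{i<j}w_{ij}\|x_i-x_j\|^2+\alpha\sum_{i=1}^nf_i(x_i),\qquad x_i\in\mathbb R^p,\tag{1}$$

where $\alpha>0$. The problem in [1] is the case $p=1$. We write $x^*$ for the minimizer.

**Assumption 1 (Bounded Hessian).** $mI\preceq\nabla^2f_i\preceq MI$, with $m>0$.

**Assumption 2 (Lipschitz Hessian).** Each $\nabla^2f_i$ is $L$-Lipschitz, with $L>0$.

**Methods.** A method gives agent $i$ a finite-dimensional state $z_i$, which contains $x_i$, and an update map $T_i(z;b_i)$. The vector $b_i\in\mathbb R^p$ is a *tilt*: $T_i(\cdot\,;b_i)$ is what the agent would do if its term $\alpha f_i(x_i)$ became $\alpha f_i(x_i)-b_i'x_i$. In actual runs, $b_i=0$.

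The maps may be tailored to the graph, the delays and all the untilted costs. They may read the states of all agents. We also allow auxiliary agents, such as servers, that have no variable, cost or tilt.

**Schedules.** Initial states are produced at time $0$. Updates occur at distinct positive times, finitely many in each bounded interval, and every agent updates infinitely often. An updating agent applies $T_i$ to its own current state and to some earlier state of each other agent. As in [3], [4], these states need not be read in the order in which they were produced.

Fix positive numbers $\tau_{ji}$, with extreme values $\tau_{\min}$ and $\tau_{\max}$. In a *$\tau$-schedule*, a state of $j$ used by $i$ at time $t$ was produced no earlier than $t-\tau_{ji}$. This includes $j=i$. There is no limit on how often an agent may update.

A schedule is *totally asynchronous* if each state is used only finitely often. Every such schedule becomes a $\tau$-schedule with $\tau\equiv1$ after a change of clock. To see this, end epoch $k$ once all agents have updated in it and all states from earlier epochs have had their last use. Then place epoch $k$ in the interval $((k-1)/2,k/2]$.

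**Definition 1.** A method has *exponent* $\lambda>0$ if it has a fixed point $z^*$ with decision variables $x^*$, and there are $c,\lambda_0>0$ with the following property. For every initial state $z^0$ near $z^*$ and every $\tau$-schedule, each state produced at time $t$ satisfies

$$\|z_i-z_i^*\|\le ce^{-\lambda_0t}\|z^0-z^*\|,\qquad \|x_i-x_i^*\|\le ce^{-\lambda t}\|z^0-z^*\|.\tag{2}$$

The method is *superlinear* if it has every exponent.

Some restriction is needed to exclude sending all the data to one agent. We express it through lifts. A *lift* consists of $N$ copies of every agent and, for each pair $i\ne j$, a perfect matching that links the copies of $i$ to those of $j$. Copies inherit their costs and links inherit their weights, which defines an objective $\tilde F$ of the form (1). A copy of $i$ applies $T_i$ to itself and the copies linked to it. We keep the names $x^*$ and $z^*$ for the replicated vectors.

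**Definition 2.** A method is *consistent* if:

1. Each $T_i$ is differentiable at $(z^*;0)$.
2. On every lift, each $x$ near $x^*$ is the decision part of a fixed point $z(x)$ for the tilts $b=\nabla\tilde F(x)$, and $z(x)\to z^*$ as $x\to x^*$.

The second condition says that the minimizer of a slightly tilted problem is a fixed point. It does not require convergence on any lift.

**Remark 1.** The second condition holds for any method driven by the local gradients $g_i=\alpha\nabla f_i(x_i)-b_i+\sum_jw_{ij}(x_i-x_j)$, computed from the buffers, whose corrections vanish when these gradients do. Examples are gradient descent, heavy-ball and Nesterov iterations with constant parameters, and network Newton of any order. Any preconditioner or multigrid cycle applied to the $g_i$ also qualifies. So do edge-based primal-dual methods whose edge variables at a solution are determined by the two endpoints.

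## III. Asynchronous Newton Propagation

### A. Background on Elimination on Trees

Suppose that the part of a tree lying behind agent $i$, as seen from $j$, contributes the gradient $Sx_i-s$. Minimizing over $x_i$ leaves the gradient $w_{ij}(I-\Theta)x_j-\Theta s$ at $j$, where $\Theta=w_{ij}(w_{ij}I+S)^{-1}$. Belief propagation applies this rule on graphs with cycles as well.

For local Hessians $C_i$ and incoming matrices $K_{ki}$, define

$$S_{ij}=\alpha C_i+\sum_{k\in\mathcal N_i\setminus\{j\}}K_{ki},\qquad \Theta_{ij}=w_{ij}(w_{ij}I+S_{ij})^{-1},$$

$$K_{ij}^+=w_{ij}(I-\Theta_{ij})=(w_{ij}^{-1}I+S_{ij}^{-1})^{-1}.\tag{3}$$

Also let $S_i=\alpha C_i+\sum_{k\in\mathcal N_i}K_{ki}$. We say that a directed edge $(k,i)$ *feeds* $(i,j)$ if $k\ne j$.

### B. The Algorithm

Each agent applies (3) to a Newton model of its cost. A slower, globally convergent estimate $y_i$ keeps the expansion point in a safe region. Put $\beta=m/(2L)$.

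**Algorithm 1 (Asynchronous Newton Propagation).** Start from arbitrary $x_i,y_i,h_{ij}\in\mathbb R^p$ and symmetric matrices $0\prec K_{ij}\preceq w_{ij}I$. When active, agent $i$ reads $(y_k,K_{ki},h_{ki})$ for $k\in\mathcal N_i$ and performs the following steps.

1. Set
$$y_i\leftarrow\frac{\sum_kw_{ik}y_k+\alpha\,(My_i-\nabla f_i(y_i))}{\sum_kw_{ik}+\alpha M}.$$
2. Let $u_i$ be the projection of $x_i$ onto the ball of radius $\beta$ around $y_i$. Set $C_i=\nabla^2f_i(u_i)$ and $s_i=C_iu_i-\nabla f_i(u_i)$.
3. Set $x_i\leftarrow S_i^{-1}(\alpha s_i+\sum_kh_{ki})$.
4. For each $j\in\mathcal N_i$, set $K_{ij}\leftarrow K_{ij}^+$ and $h_{ij}\leftarrow\Theta_{ij}(\alpha s_i+\sum_{k\ne j}h_{ki})$. Send $(y_i,K_{ij},h_{ij})$ to $j$.

For $p=1$, a message consists of three numbers. The only shared parameters are $\alpha$, $m$, $M$ and $L$.

## IV. Convergence Analysis

### A. Preliminaries

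For positive definite $K,\hat K$, let $d(K,\hat K)$ be the least $\delta\ge0$ such that $K\preceq(1+\delta)\hat K$ and $\hat K\preceq(1+\delta)K$. Put $\gamma=1/(1+\alpha m)$. The first lemma uses a standard contraction argument; compare [20].

**Lemma 4.1.** Apply (3) to two sets of inputs, each with $C_i\succeq mI$ and $0\prec K_{ki}\preceq w_{ki}I$. Then

$$d(K_{ij}^+,\hat K_{ij}^+)\le\gamma\max_kd(K_{ki},\hat K_{ki})+d(C_i,\hat C_i).$$

For fixed matrices $C_i$, recursion (3) has a unique positive definite fixed point, which depends continuously on them.

*Proof.* Since $\sum_kK_{ki}\preceq I$ and $\alpha C_i\succeq\alpha mI$, we have $\sum_{k\ne j}K_{ki}\preceq\gamma S_{ij}$. If $\delta$ denotes the claimed bound, it follows that $\hat S_{ij}\preceq(1+\delta)S_{ij}$. The last expression in (3) gives $\hat K_{ij}^+\preceq(1+\delta)K_{ij}^+$, and the reverse inequality is symmetric.

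The recursion is monotone and bounded, so its iterates from zero increase to a fixed point. The inequality just proved gives uniqueness and continuity. ∎

A star will denote values at this fixed point for $C_i=\nabla^2f_i(x_i^*)$. Define the error of a message and of a Newton model by

$$\varepsilon_{ij}=K_{ij}x_j^*-h_{ij}-w_{ij}(x_j^*-x_i^*),\qquad r_i=C_ix_i^*-s_i-\nabla f_i(x_i^*).$$

**Lemma 4.2.** Every update satisfies $\|r_i\|\le\frac L2\|u_i-x_i^*\|^2$ and

$$\varepsilon_{ij}^+=\Theta_{ij}\Big(\alpha r_i+\sum_{k\ne j}\varepsilon_{ki}\Big),\qquad x_i^+-x_i^*=-S_i^{-1}\Big(\alpha r_i+\sum_k\varepsilon_{ki}\Big).\tag{4}$$

*Proof.* The bound on $r_i$ follows from Assumption 2. By (3) and step 4,

$$\varepsilon_{ij}^+=\Theta_{ij}\Big[S_{ij}x_i^*-\alpha s_i-\sum_{k\ne j}h_{ki}+w_{ij}(x_i^*-x_j^*)\Big].$$

Substitute $K_{ki}x_i^*-h_{ki}=\varepsilon_{ki}+w_{ik}(x_i^*-x_k^*)$ and use $\nabla_iF(x^*)=0$. The same substitution in step 3 gives the second identity. ∎

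Thus Algorithm 1 has the fixed point $z^*$ given by $x=y=x^*$, $K=K^*$ and $\varepsilon=0$.

A walk $\omega=(v_0,\dots,v_\ell)$ is *non-backtracking* if $v_{k+1}\ne v_{k-1}$ for all $k$. We think of information as traveling from $v_\ell$ to $v_0$, and put

$$\tau(\omega)=\sum_{k=1}^\ell\tau_{v_kv_{k-1}},\qquad \Theta_\omega=\Theta^*_{v_1v_0}\Theta^*_{v_2v_1}\cdots\Theta^*_{v_\ell v_{\ell-1}}.$$

The optimal exponent will be

$$\boxed{\ \lambda^*=\sup\Big\{\lambda:\ \sum_\omega\|\Theta_\omega\|\,e^{\lambda\tau(\omega)}<\infty\Big\},\ }\tag{5}$$

where the sum runs over the non-backtracking walks of $\mathcal G$. Section V shows that $\lambda^*>0$.

The next lemma adapts the construction of extremal norms for joint spectral radii [21].

**Lemma 4.3.** For $0<\lambda_1<\lambda^*$, there are norms $\|\cdot\|_e$ on $\mathbb R^p$, one for each directed edge, such that for all vectors $v_f$,

$$\Big\|\Theta_e^*\sum_{f\text{ feeds }e}v_f\Big\|_e\le\max_{f\text{ feeds }e}\exp(-\lambda_1\tau_f)\,\|v_f\|_f.$$

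*Proof.* Define

$$\Phi_e(a)=\|a\|+\sum_{\ell\ge1}\ \sum_{e_1,\dots,e_\ell}\exp\big(\lambda_1(\tau_{e_1}+\dots+\tau_{e_\ell})\big)\,\big\|\Theta^*_{e_{\ell-1}}\cdots\Theta^*_{e_0}a\big\|,$$

where $e_0=e$ and each $e_k$ feeds $e_{k-1}$. The matrices are symmetric, so the sum is finite by (5). Hence $\Phi_e$ is a norm, and

$$\Phi_e(a)=\|a\|+\sum_{f\text{ feeds }e}\exp(\lambda_1\tau_f)\,\Phi_f(\Theta_e^*a).$$

Let $\|\cdot\|_e$ be its dual norm. Then

$$a'\Theta_e^*\sum_fv_f\le\sum_f\Phi_f(\Theta_e^*a)\|v_f\|_f\le\Phi_e(a)\max_f\exp(-\lambda_1\tau_f)\|v_f\|_f.\qquad∎$$

### B. Global Convergence

**Theorem 4.4.** Let $q=1-\alpha m/(2+2\alpha M)$. For every initialization of Algorithm 1 there is $c_0$ such that, under every $\tau$-schedule, states produced at time $t$ satisfy

$$\|z_i-z_i^*\|\le c_0\,q^{t/\tau_{\max}}.$$

For $z^0$ near $z^*$, one may take $c_0=c\|z^0-z^*\|$. In particular, the algorithm converges under every totally asynchronous schedule.

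*Proof.* Measure a state of agent $i$ by

$$Y=\|y_i-x_i^*\|,\quad E=\max\Big\{\|x_i-x_i^*\|,\ \max_j\frac{\|\varepsilon_{ij}\|}{\mu_{\min}(K_{ij})}\Big\},\quad D=\max_jd(K_{ij},K_{ij}^*).$$

In an update, let $Y,E,D$ be the largest values among the states used, and let a plus sign mark the new state.

The map $y\mapsto My-\nabla f_i(y)$ is $(M-m)$-Lipschitz, so $Y^+\le qY$. Next, $\mu_{\min}(K_{ij}^+)=\|\Theta_{ij}\|\,\mu_{\min}(S_{ij})$ and $\mu_{\min}(S_{ij})\ge\alpha m+\sum_{k\ne j}\mu_{\min}(K_{ki})$. A similar bound holds for $S_i$. Lemmas 4.1 and 4.2 therefore give

$$E^+\le\max_{0\le\Lambda\le1}\frac{\alpha\|r_i\|+\Lambda E}{\alpha m+\Lambda},\qquad D^+\le\gamma D+\frac Lm\|u_i-x_i^*\|.\tag{6}$$

The quantity $Y$ never exceeds its initial maximum, so $\|u_i-x_i^*\|$ and $\|r_i\|$ are bounded. By (6), $E$ and $D$ are bounded too, uniformly over schedules.

Induction over the updates shows that $Y$ decays like $q^{t/\tau_{\max}}$. Hence $Y^+\le\beta$ after a time $t_0$ that does not depend on the schedule. Near $z^*$ we can take $t_0=0$.

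After $t_0$, the ball in step 2 contains $x_i^*$. Thus $\|u_i-x_i^*\|\le\min\{2\beta,E\}$ and $\|r_i\|\le mE/2$. Now (6) gives $E^+\le\frac{1+\gamma}2E$ and $D^+\le\gamma D+E/(2\beta)$. Since $\frac{1+\gamma}2\le q$, the quantity

$$U=\max\{Y,\ E,\ (1-\gamma)\beta D\}$$

satisfies $U^+\le qU$. Another induction shows that $U$ decays like $q^{(t-t_0)/\tau_{\max}}$. Finally, $\|z_i-z_i^*\|\le cU$ always, and $U\le c\|z_i-z_i^*\|$ near $z_i^*$. ∎

In particular, the algorithm converges almost surely under the random activations of [1], without knowing their probabilities.

### C. Rate of Convergence

**Theorem 4.5.** Algorithm 1 has every exponent $\lambda\in(0,\lambda^*)$. From any initialization, $\|x_i-x_i^*\|=O(e^{-\lambda t})$ uniformly over $\tau$-schedules. The algorithm is consistent if each $\nabla^2f_i$ is differentiable at $x_i^*$.

*Proof.* Choose $\lambda_1\in(\lambda,\lambda^*)$ and the norms of Lemma 4.3. For $\kappa,\eta\in(0,1]$ to be fixed, measure a state by

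$$V=\max\{\kappa\|x_i-x_i^*\|,\ \max_j\|\varepsilon_{ij}\|_{ij}\}.$$

By Theorem 4.4, after a time $t_1$ independent of the schedule, every update satisfies $\|\Theta_{ij}-\Theta_{ij}^*\|\le\eta$ and $\|r_i\|\le\eta\|x_i-x_i^*\|$. Here $x_i$ is the value before the update. If $z^0$ is close enough to $z^*$, we can take $t_1=0$.

Let $\bar V$ bound $V$ up to time $t_1$, and set $v(t)=\bar Ve^{-\lambda(t-t_1)}$. We show by induction that a state produced at time $t$ has $V\le v(t)$. This is clear for $t\le t_1$.

At a later update, the error read over edge $f$ has norm at most $e^{\lambda\tau_f}v(t)$. The agent's own error is at most $e^{\lambda\tau_{\max}}v(t)/\kappa$. By (4) and Lemma 4.3,

$$\|\varepsilon_{ij}^+\|_{ij}\le\big(e^{-(\lambda_1-\lambda)\tau_{\min}}+c\eta/\kappa\big)v(t),\qquad \kappa\|x_i^+-x_i^*\|\le c(\kappa+\eta)v(t),$$

with $c$ independent of $\kappa$ and $\eta$. Choosing first $\kappa$ and then $\eta$ small closes the induction. When $t_1=0$, we have $\bar V\le c\|z^0-z^*\|$. Together with Theorem 4.4, this proves (2).

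A tilted lift is again a problem of the form (1). Algorithm 1 therefore has a fixed point at its minimizer, and by Lemma 4.1 this point tends to $z^*$ as the tilt vanishes. The projection in step 2 is inactive near $z^*$, which gives differentiability. ∎

**Remark 2.** Freezing $C_i$ and $K_{ij}$ at their starred values preserves Lemma 4.2 and both convergence proofs. The resulting method is consistent under Assumptions 1 and 2 alone. Thus all exponents below $\lambda^*$ are attained within the class on every instance.

### D. Optimality

Fix a consistent method with exponent $\lambda$. In deviations from $z^*$, its linearization is

$$z_i\leftarrow A_iz_i+\sum_{j\ne i}B_{ij}z_j+G_ib_i,\qquad x_i=X_iz_i.\tag{7}$$

Every state results from finitely many updates. By the chain rule, (2) also holds for (7) with $b=0$, for all initial states.

We will use the following fact about finitely many matrices $P_s$ with $k$ rows:

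$$\sum_s\|P_s\|\le k\max_{\|u_s\|\le1}\Big\|\sum_sP_su_s\Big\|.\tag{8}$$

To prove it, bound $\|P_s\|$ by the sum of its row norms, and align the $u_s$ with one row index at a time.

**Lemma 4.6.** Run (7), with $b=0$, on a $\tau$-schedule in which each agent's own initial state is zero. Let each read of another agent's initial state return an arbitrary vector of norm at most one, possibly different at each read. Then states produced at time $t$ satisfy $\|z_i\|\le ce^{-\lambda_0t}$ and $\|x_i\|\le ce^{-\lambda t}$.

*Proof.* Start (7) from a standard basis vector $z^0$. Repeated cyclic sweeps, in which all agents read the latest states, drive every state to zero by (2). Their result depends only on the order of the updates. We may therefore insert arbitrarily many sweeps before both $\tau_{\min}$ and the first update of the given schedule.

Each read of an initial state may now be served either by $z^0$ or by the outcome of the sweeps. Both choices respect the age bounds. Letting the number of sweeps grow proves the claim when each read returns either zero or the relevant block of $z^0$.

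The states are linear in the values read. A family of coefficients in $[-1,1]$ is a difference of two convex combinations of families in $\{0,1\}$. Summing over the basis vectors completes the proof. ∎

In the next two lemmas, walks are taken in the complete graph on all agents and may backtrack.

**Lemma 4.7.** Each $A_i$ has spectral radius below one. Put $R_{ij}=(I-A_i)^{-1}B_{ij}$ and $R_\omega=R_{v_0v_1}\cdots R_{v_{\ell-1}v_\ell}$. For walks starting at any agent $o$,

$$\sum_\omega\|R_\omega\|<\infty,\qquad \sum_{\omega:\,\tau(\omega)\ge t}\|X_oR_\omega\|\le ce^{-\lambda t}.\tag{9}$$

*Proof.* Take a background schedule of cyclic sweeps with period below $\tau_{\min}$, in which agents read the latest states. We insert extra updates into it and apply Lemma 4.6.

*Step 1: private memory fades.* Insert $J$ updates of agent $i$ before the first background update. Lemma 4.6 and (8) bound $\sum_{s<J}\|A_i^sB_{ij}\|$ independently of $J$. So $A_i^sB_{ij}\to0$.

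Suppose $A_i$ has a left eigenvector $a$ with eigenvalue $\mu$, where $|\mu|\ge1$. Then $aB_{ij}=0$ for all $j$. Each update of agent $i$ consequently multiplies $az_i$ by $\mu$, contradicting (2).

Hence $A_i$ has spectral radius below one. If the agent updates $J$ times from the same inputs $z_j$, its state tends to $\sum_jR_{ij}z_j$ as $J\to\infty$, whatever its previous state was.

*Step 2: delays separate the walks.* For $t>0$, let $\Omega_t$ be the finite set of walks from $o$ with $\tau(\omega)\ge t$ whose proper prefixes all have $\tau<t$. Choose a vector $\zeta_\omega$ of norm at most one for each $\omega\in\Omega_t$, and fix $\eta\in(0,1)$.

For each walk $\omega$ with $\tau(\omega)<t$, let its last agent $i$ perform a block of $J$ consecutive updates near time $(1-\eta)(t-\tau(\omega))$. Place the blocks in disjoint short intervals that contain no background update. Write $\omega j$ for $\omega$ extended by $j$. Throughout its block, agent $i$ reads from agent $j$:

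- the final state of block $\omega j$, if $\tau(\omega j)<t$;
- the initial state, with value $\zeta_{\omega j}$, otherwise.

In the first case, the age is arbitrarily close to $(1-\eta)\tau_{ji}$. In the second, $t-\tau(\omega)\le\tau_{ji}$, so the block occurs before time $\tau_{ji}$. This is therefore a $\tau$-schedule.

Let $J\to\infty$. The number of blocks is fixed, and each block is a linear map bounded uniformly in $J$. By Step 1, the block of the trivial walk ends in the state $\sum_{\omega\in\Omega_t}R_\omega\zeta_\omega$ in the limit. Apply Lemma 4.6 and (8), and let $\eta\to0$:

$$\sum_{\omega\in\Omega_t}\|R_\omega\|\le ce^{-\lambda_0t},\qquad \sum_{\omega\in\Omega_t}\|X_oR_\omega\|\le ce^{-\lambda t}.$$

A nontrivial walk belongs to $\Omega_s$ for all $s\in(\tau(\omega)-\tau_{\min},\tau(\omega)]$. Integrating these bounds over $s$ gives (9). ∎

**Lemma 4.8.** On any lift, let $\tilde H=\nabla^2\tilde F(x^*)$ and let $\tilde o$ be a copy of $o$. A walk $\omega$ from $o$ can be followed from $\tilde o$; call its endpoint $[\omega]$, and its last agent $i(\omega)$. Then every vector $\xi$ satisfies

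$$\xi_{\tilde o}=\sum_\omega X_oR_\omega(I-A_{i(\omega)})^{-1}G_{i(\omega)}\,(\tilde H\xi)_{[\omega]}.\tag{10}$$

Walks ending at auxiliary agents contribute zero.

*Proof.* Mark the lifted matrices by tildes. By (9), the Neumann series of $\tilde R$ converges. So $I-\tilde A-\tilde B=(I-\tilde A)(I-\tilde R)$ is invertible.

Let $z(s)$ be the deviation from $z^*$ of the fixed point that Definition 2 assigns to $x^*+s\xi$. Its tilt is $s\tilde H\xi+o(s)$. Differentiability gives

$$(I-\tilde A-\tilde B)z(s)=s\tilde G\tilde H\xi+o(|s|+\|z(s)\|).$$

Hence $z(s)/s\to(I-\tilde R)^{-1}(I-\tilde A)^{-1}\tilde G\tilde H\xi$. The decision part of $z(s)/s$ is $\xi$, and expanding the Neumann series gives (10). ∎

**Theorem 4.9.** If a consistent method has exponent $\lambda$, then $\lambda\le\lambda^*$. Consequently, on every instance, $\lambda^*$ is the supremum of the exponents of consistent methods.

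*Proof.* Fix $t>0$ and a vertex $o$ of $\mathcal G$.

*Step 1: a tree-like lift.* Choose an integer $\ell>t/\tau_{\min}+1$. Take all non-backtracking walks from $o$ with at most $\ell$ steps in the complete graph on the agents. Regard each as a copy of its last agent, and link it to its one-step extensions.

For each pair of agents, these links form a partial matching. Add copies until all agents have equally many, and complete the matchings arbitrarily. Walks with fewer than $\ell$ steps receive no new links. Let $\tilde o$ be the trivial walk.

Call a copy *inner* if it is a walk with $\tau<t$. For any walk $\omega$ with $\tau(\omega)<t$, the endpoint $[\omega]$ is inner, because it is obtained by canceling the backtracks of $\omega$.

*Step 2: a test vector.* Let $\Gamma_t$ consist of the non-backtracking walks of $\mathcal G$ that belong to $\Omega_t$. Let $\mathcal T$ be the tree formed by $\Gamma_t$ and the inner copies that are walks of $\mathcal G$. Choose $\|\zeta_\omega\|\le1$ for $\omega\in\Gamma_t$.

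Define $\xi$ to be zero outside $\mathcal T$. On $\mathcal T$, impose $(\tilde H\xi)_v=0$ at each inner copy $v$. At each $\omega\in\Gamma_t$, impose

$$S_{ij}^*\xi_\omega+w_{ij}(\xi_\omega-\xi_{\mathrm{parent}(\omega)})=\zeta_\omega,\tag{11}$$

where $\omega$ is a copy of $i$ and its parent is a copy of $j$.

Every equation has the form $Q_v\xi_v+\sum_uw_{uv}(\xi_v-\xi_u)=\zeta_v$, with $Q_v\succeq\alpha mI$ and with $\zeta_v=0$ at inner copies. The system is positive definite, so it has a unique solution. Taking the inner product with $\xi_v$ at a copy where $\|\xi_v\|$ is largest gives $\|\xi\|_\infty\le1/(\alpha m)$. Hence

$$\|\tilde H\xi\|_\infty\le\frac{2+\alpha M}{\alpha m}.$$

Equation (11) implies $w_{ij}(\xi_{\mathrm{parent}}-\xi_\omega)=K_{ij}^*\xi_{\mathrm{parent}}-\Theta_{ij}^*\zeta_\omega$. Since $K^*$ is a fixed point of (3), eliminating the children of a non-root vertex gives that vertex an equation of the form (11). Continuing to the root yields

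$$S_o^*\,\xi_{\tilde o}=\sum_{\omega\in\Gamma_t}\Theta_\omega\zeta_\omega.\tag{12}$$

*Step 3: comparison.* The vector $\tilde H\xi$ vanishes at every inner copy. In $\mathcal T$, this holds by construction. An inner copy outside $\mathcal T$ contains a step of weight zero, as do all copies joined to it with positive weight. So $\xi$ vanishes at all of them.

By Step 1, only walks with $\tau(\omega)\ge t$ contribute to (10). Then (9) gives $\|\xi_{\tilde o}\|\le ce^{-\lambda t}$. Combining this with (12) and (8),

$$\sum_{\omega\in\Gamma_t}\|\Theta_\omega\|\le ce^{-\lambda t}.$$

Multiply by $e^{\lambda't}$, where $0<\lambda'<\lambda$, integrate over $t$, and sum over $o$. Each nontrivial non-backtracking walk of $\mathcal G$ lies in $\Gamma_t$ for $t\in(\tau(\omega)-\tau_{\min},\tau(\omega)]$. So the series in (5) converges at $\lambda'$, and $\lambda\le\lambda^*$. ∎

**Remark 3.** The restrictions in the model matter. Without the lift condition, one agent could collect the data and solve the problem. Without an attracting fixed point, agents could number their messages and simulate synchronous rounds [22]. The theorem concerns the worst schedule, so it does not exclude acceleration under random activations without delays.

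## V. Evaluation of the Optimal Rate

In place of simulations, we evaluate (5) analytically. Let $a_\ell$ be the sum of $\|\Theta_\omega\|$ over the non-backtracking walks with $\ell$ steps. This sequence is submultiplicative, so $\rho^*=\lim a_\ell^{1/\ell}$ exists, and

$$\frac{\ln(1/\rho^*)}{\tau_{\max}}\le\lambda^*\le\frac{\ln(1/\rho^*)}{\tau_{\min}}.\tag{13}$$

Let $k_e,s_e,\theta_e$ be the scalar fixed point of (3) when all curvatures equal $\nu$. The corresponding value $\rho(\nu)$ is the spectral radius of the matrix $\mathbf B$ with $\mathbf B_{ef}=\theta_e$ if $f$ feeds $e$, and zero otherwise.

By monotonicity of (3), the singular values of $\Theta_e^*$ lie between the values of $\theta_e$ for $\nu=M$ and $\nu=m$. Also, $k_e=\theta_es_e$. Therefore

$$\rho(M)\le\rho^*\le\rho(m),\qquad (\mathbf Bk)_e=(1-\alpha\nu/s_e)\,k_e.\tag{14}$$

Since $s_e\le1+\alpha\nu$, we obtain $\rho^*\le1/(1+\alpha m)$.

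### A. Dependence on the Topology

**Corollary 5.1.** A superlinear consistent method exists if and only if $\mathcal G$ is a tree. Fix the weighted graph, $\tau$, $m$ and $M$, and let $\alpha\to0$. Then $\lambda^*\asymp\sqrt\alpha$ if $\mathcal G$ has exactly one cycle, and $\lambda^*\asymp\alpha$ if it has more.

*Proof.* On a tree, (5) is a finite sum. If there is a cycle, $\rho(M)>0$. This proves the first claim. For the rest, (13) and (14) reduce the question to $\rho(\nu)$.

Obtain the *core* of $\mathcal G$ by deleting leaves repeatedly. Since $k_e\le s_e$, a deleted subtree contributes at most $\alpha\nu$ per vertex to the recursion. For a core edge $e$ leaving $i$, we thus have

$$s_e=\sigma_i+\sum_{f\text{ in the core},\ f\text{ feeds }e}k_f,\qquad \alpha\nu\le\sigma_i\le n\alpha\nu.$$

If the core is a cycle, summing around either orientation gives $\sum_es_e^2/(w_e+s_e)=\sum_i\sigma_i$. Hence $\max_es_e\asymp\sqrt\alpha$ in each orientation. The value $\rho(\nu)$ is the larger of the two geometric means of $w_e/(w_e+s_e)$, so $\ln(1/\rho(\nu))\asymp\sqrt\alpha$.

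Otherwise, let $w$ be the smallest edge weight and $s$ the smallest $s_e$ on the core. Follow feeding edges backward in the core from a minimizing edge. After fewer than $n$ steps, we reach an edge fed by at least two core edges. Using $1/k_e=1/w_e+1/s_e$,

$$\frac1s\le\frac{n-1}w+\frac12\Big(\frac1w+\frac1s\Big).$$

So $s\ge w/(2n)$. The restriction of $\mathbf B$ to the core then satisfies $\mathbf Bk\ge(1-2n^2\alpha\nu/w)k$, which gives $1-\rho(\nu)=O(\alpha)$. The reverse bound follows from (14). ∎

On networks of minimum degree at least three, the obstruction does not weaken as $n$ grows.

**Corollary 5.2.** If all degrees are at least $\Delta\ge3$ and all edge weights are at least $w$, then

$$\lambda^*\le\frac1{\tau_{\min}}\ln\Big(1+\frac{\alpha M}{(\Delta-2)w}\Big).$$

*Proof.* For $\nu=M$, the number $s=\min_es_e$ satisfies $s\ge\alpha M+(\Delta-1)ws/(w+s)$. This first gives $s\ge(\Delta-2)w$, and then $s\ge\alpha M+(\Delta-2)w$. Apply (14) and (13). ∎

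### B. Quadratic Objective Functions

Consider a $\Delta$-regular graph with $\Delta\ge2$, weights $w$ and curvatures $\nu$. Put $a=\alpha\nu/w$. Solving (3) gives

$$\rho^*=\tfrac12\Big(\Delta+a-\sqrt{(\Delta+a)^2-4(\Delta-1)}\Big).$$

For $\tau\equiv1$, the Jacobi iteration has exponent $\ln(1+a/\Delta)$. When $\Delta\ge3$, Corollary 5.2 and concavity of the logarithm show that no consistent method improves on it by more than a factor $\Delta/(\Delta-2)$. The factor is $2$ on a periodic square grid and $3/2$ on a periodic cubic grid, even with coarse-grid residual corrections.

On a ring, (5) gives $\lambda^*=\operatorname{arccosh}(1+a/2)/\bar\tau$, where $\bar\tau$ is the larger of the mean age bounds in the two directions. Algorithm 1 thus attains the square-root rate, and a slow agent affects it only through an average.

Finally, Lemmas 4.6–4.8 did not use the form of (1). They apply to any quadratic with scalar variables and positive definite Hessian $H$. In a lift, copies of $i$ have diagonal entry $H_{ii}$, and linked copies are coupled by $H_{ij}$.

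**Corollary 5.3.** Such a quadratic admits a consistent method with a positive exponent if and only if the matrix with diagonal entries $H_{ii}$ and off-diagonal entries $-|H_{ij}|$ is positive definite.

*Proof.* Under this condition, the Jacobi iteration is a contraction in a weighted maximum norm [3], [4], and it is consistent.

Conversely, (9) and (10) give $\|\xi\|_\infty\le c\|\tilde H\xi\|_\infty$ on all lifts. So all their eigenvalues have modulus at least $1/c$.

Let $H(\varphi)$ be the Hermitian matrix with entries $H_{ij}\exp(\sqrt{-1}\,\varphi_{ij})$, where $\varphi_{ji}=-\varphi_{ij}$. If all phases are multiples of $2\pi/N$, its eigenvalues occur in the lift whose matchings are the corresponding cyclic shifts. By density, every $H(\varphi)$ is nonsingular. Since $H(0)\succ0$, continuity shows that every $H(\varphi)$ is positive definite. Now choose phases that make all off-diagonal entries nonpositive. ∎

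## VI. Conclusion

For penalized consensus, the optimal exponent of consistent totally asynchronous methods is the number $\lambda^*$ in (5). One Newton-based algorithm attains it for all networks and delay profiles at once. Second-order information yields superlinear convergence on trees and square-root acceleration on networks with one cycle. On all other networks, the exponent remains of order $\alpha$, whatever momentum, memory or residual preconditioning is added. It remains open how the optimal rate changes when the relative speeds of the agents are bounded, and when vector-valued agents may not exchange matrices.
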